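# Stabilizing prefilters for full-order Virtual Reference Feedback Tuning: a sharp large-sample criterion

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks when Virtual Reference Feedback Tuning (VRFT) needs a stability constraint at all. We study the full-order scheme with integral action of D'Amico and Farina, for long datasets and for stable single-input single-output plants of known order without zeros on the unit circle. We associate two explicit indices with the prefilter. If the first is below one, unconstrained VRFT stabilizes every such plant for every achievable reference model. If it is above one, every such plant is destabilized for some achievable model. The second index decides whether the data covariance always certifies stability through a Linear Matrix Inequality (LMI). Both indices vanish for a simple filter containing an integrator, and the squared step-tracking error is then never larger than that of the achievable reference model. The same filter stabilizes non-minimum phase plants, without knowledge of their zeros, once the reference model is sufficiently delayed. With the original filter, in contrast, the unrelaxed LMI design is infeasible for all plants of high enough order, provided that the reference model is minimum phase with unit delay, the weight is stable, and their product is not all-pass.

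## I. Introduction

VRFT [1] tunes a controller by one linear regression on prefiltered data. The prefilter is normally chosen to bring the regression cost close to a model-reference cost, and later work on filter design has the same aim [3], [4].

The resulting controller may be destabilizing. In VRFT and related direct methods, this is handled by tests made after the design [5], or by constraints of small-gain [6], [7], Lyapunov [8] or passivity [9] type. Non-minimum phase zeros can be estimated and included in the reference model [10].

D'Amico and Farina [2] impose the robust stability LMI of [11] at the vertices of a Set Membership uncertainty set. Their program minimizes the VRFT cost exactly when the slack matrix $G$ of the LMI is a multiple of the covariance of the filtered regressors. They observe that this choice can be infeasible, and they relax it.

Since that covariance is shaped by the prefilter, a question arises: *for which prefilters is the unconstrained VRFT controller already stabilizing, with the data covariance as its certificate?* We obtain the following large-sample answers, under the assumptions of Section II.

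1. With the filter of [2] and mild conditions on the reference model and weight, the unrelaxed program is infeasible for every plant of high order (Theorem 1).
2. For achievable reference models, stability and certification are each governed by an explicit index, with threshold one (Theorem 2). The ideal controller need not belong to the controller class.
3. Below the certification threshold, the performance loss is bounded by a factor that depends on the index only. For one filter this factor is one (Theorem 3).
4. Below the same threshold, any reference model can be used after a sufficient delay, also for non-minimum phase plants (Theorem 4).

To our knowledge, no earlier result derives closed-loop stability of VRFT from the prefilter alone. The closest antecedents are in identification, where equation-error models are known to be stable for white or suitable autoregressive inputs [12]–[14]. Our case $H=1$ uses the same mechanism. Its performance bound is analogous to the fact that memoryless policies can reproduce the state-action distributions of policies with memory [15]. We also use Ando's theorem [16], and one of our indices involves the local Dirichlet integral [17]. Delaying a model so that a non-minimum phase inverse becomes almost causal is a classical idea [18].

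Section II states the problem and Section III collects three lemmas. Section IV treats the filter of [2]. Sections V and VI give the guarantees, Section VII presents examples, and Section VIII concludes.

**Notation.** Transfer functions are written in the backward shift $z=q^{-1}$. A rational function is *stable* if it has no poles in $|z|\le1$, and *real* if its coefficients are real. Plants, models and filters are real. The letter $\zeta$ denotes a point of the unit circle. We set
$$\langle\phi,\psi\rangle=\frac1{2\pi}\int_{-\pi}^{\pi}\phi(e^{\mathrm i\omega})\overline{\psi(e^{\mathrm i\omega})}\,d\omega,\qquad \langle\phi,\psi\rangle_H=\langle H\phi,H\psi\rangle,$$
with norms $\|\cdot\|$ and $\|\cdot\|_H$. For stable $\phi$, let $T\phi=(\phi-\phi(0))/z$. The letter $c$ denotes a complex row vector, with conjugate transpose $c^*$. We use the following case of Beurling's theorem [19].

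**(D)** If a stable function has no zeros in $|z|<1$, its polynomial multiples are dense in the Hardy space $\mathcal H^2$. If it is also real, its real polynomial multiples are dense among the real elements of $\mathcal H^2$.

## II. Problem statement

The plant is $y=y^o+d$, where $d$ is measurement noise, $y^o=Pu$, and
$$P=\frac{zb}{a},\qquad a=1-\theta^o_1z-\dots-\theta^o_nz^n,\qquad b=\theta^o_{n+1}+\dots+\theta^o_{2n}z^{n-1}.$$

**Assumption 1.** The polynomials $a,b$ are coprime, and $\max(\deg a,1+\deg b)=n$ is known. Moreover, $a$ has no zeros in $|z|\le1$ and $b$ has none on $|z|=1$. □

**Assumption 2.** Two records $y^i=y^o+d^i$, $i=1,2$, of length $N_d$ are collected with the same input. The processes $u,d^1,d^2$ are jointly stationary and ergodic, mutually uncorrelated, with zero mean and finite variance. The spectrum of $u$ is rational and strictly positive. □

Both assumptions hold throughout. The spectrum of $y^o$ is then $|Z|^2$, with $Z$ and $1/Z$ stable.

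A *reference model* is a stable $M$ with $M(0)=0$ and $M(1)=1$. It is *achievable* if $M/P$ is stable. This is necessary for $M$ to be realized by an internally stabilizing controller of any order. If $b$ has no zeros in $|z|\le1$, every reference model is achievable.

### A. The control law

Following [2, Section V], let
$$x(k)=[y(k)\ \cdots\ y(k-n+1)\ \ u(k-1)\ \cdots\ u(k-n+1)]^T.$$
Without noise, a plant with parameter $\theta$ satisfies $x(k+1)=A_\theta x(k)+B_\theta u(k)$ and $y=Cx$. The first row of $[A_\theta\ B_\theta]$ is the plant equation. The other rows shift the samples and do not depend on $\theta$.

For a reference $\bar y$ and error $e=\bar y-y$, the controller is
$$\eta(k+1)=\eta(k)+e(k),\qquad u(k)=Kx(k)+g(\eta(k)+e(k)).$$
Set $m=2n$ and $J=[K-gC\ \ g]$. The closed-loop matrix is $\mathcal A_\theta+\mathcal B_\theta J$, where
$$\mathcal A_\theta=\begin{bmatrix}A_\theta&0\\-C&1\end{bmatrix},\qquad \mathcal B_\theta=\begin{bmatrix}B_\theta\\0\end{bmatrix}.$$
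We omit the subscript for $\theta=\theta^o$. Let $f$ be the last unit vector of $\mathbb R^m$, so that $\mathcal Af=f$.

### B. The prefilter and the VRFT gain

We parameterize the prefilter as
$$F=\frac{MH}{(1-z)Z},\tag{1}$$
where the *shaping factor* $H=1+\sum_{l\ge1}h_lz^l$ is stable and has no zeros in $|z|<1$. The increment of the noise-free filtered virtual reference, $w=(1-z)FM^{-1}y^o$, then has spectrum $|H|^2$. Asymptotically only $|F|$ matters, up to a constant factor. Hence (1) covers every nonzero rational prefilter for which $w$ has finite variance.

In the coordinates of $J$, the regressors and the target of [2] are
$$s^i=\begin{bmatrix}(1-z)Fx^i\\F(M^{-1}-z)y^i\end{bmatrix},\qquad v=(1-z)Fu.$$
They are produced by the stable filters $MH/Z$ and $\frac{1-zM}{1-z}H/Z$. In particular, the pole of (1) at $z=1$ does not integrate the noise. Define
$$\mathcal Q_{N_d}=\frac1{2N_d}\sum_k\big(s^1(s^2)^T+s^2(s^1)^T\big),\qquad \mathcal R_{N_d}=\frac1{2N_d}\sum_k(s^1+s^2)v.$$
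Up to a constant, the VRFT cost is $J\mathcal Q_{N_d}J^T-2J\mathcal R_{N_d}$.

The *unrelaxed program* [2, Theorem 2] minimizes this cost subject to the following condition. At each vertex $\theta$ of the uncertainty set, there is a symmetric $X$ such that
$$\begin{bmatrix}X&(\mathcal A_\theta+\mathcal B_\theta J)G\\G(\mathcal A_\theta+\mathcal B_\theta J)^T&2G-X\end{bmatrix}\succ0,\tag{2}$$
where $G=\gamma\mathcal Q_{N_d}$ and $\gamma>0$.

The transfer functions from $w$ to $v$ and to the noise-free regressor are
$$U=\frac MP,\qquad S=\Big[M\ \cdots\ z^{n-1}M\ \ \ zU\ \cdots\ z^{n-1}U\ \ \ \frac{1-zM}{1-z}\Big]^T.$$
By Assumption 2, $\mathcal Q_{N_d}\to\mathcal Q$ and $\mathcal R_{N_d}\to\mathcal R$ almost surely, where $\mathcal Q_{jk}=\langle S_j,S_k\rangle_H$ and $\mathcal R_j=\langle S_j,U\rangle_H$. When $\mathcal Q\succ0$, the unconstrained VRFT gain converges to
$$J_*=\mathcal R^T\mathcal Q^{-1}=\arg\min_J\|U-JS\|_H^2.$$
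We write $\mathcal A_*=\mathcal A+\mathcal BJ_*$, and $M_*$ for the resulting map from $\bar y$ to $y$. We call $J_*$ *certified* if it satisfies (2) at $\theta^o$ with $G=\gamma\mathcal Q$.

## III. The data covariance and the backward shift

**Lemma 1.** Let $G\succ0$ and $Y=\mathcal A_\theta+\mathcal B_\theta J$. Then (2) has a solution $X$ if and only if
$$\nu(Y,G):=\max_{c\ne0}\frac{|cYGc^*|}{cGc^*}<1.$$
In that case $Y$ is Schur stable.

*Proof.* Testing (2) on the row $[c\ \ -\bar\zeta c]$ gives $\mathrm{Re}\,(\zeta cYGc^*)<cGc^*$ for all $\zeta$. Hence $\nu<1$.

Conversely, $\nu$ is the numerical radius of $\hat Y=G^{-1/2}YG^{1/2}$. Ando's theorem [16] states that a matrix $Y_0$ has numerical radius at most one if and only if
$$\begin{bmatrix}I+\Xi&Y_0\\Y_0^*&I-\Xi\end{bmatrix}\succeq0$$
for some Hermitian $\Xi$. Apply it to $Y_0=\hat Y/t$, with $\nu<t<1$. Averaging with the complex conjugate makes $\Xi$ real. Multiply by $t$, add $(1-t)I$, and apply the congruence by $G^{1/2}$ to both blocks. This gives (2).

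Finally, choosing for $c$ a left eigenvector shows that the spectral radius of $Y$ is at most $\nu$. ∎

The identities $aM=zbU$ and $(1-z)S_m=1-zM$ give, row by row,
$$S=z(\mathcal AS+\mathcal BU)+f.\tag{3}$$
When $\mathcal Q\succ0$, the residual $\rho=U-J_*S$ is real, and it is orthogonal to every entry of $S$ in $\langle\cdot,\cdot\rangle_H$.

**Lemma 2.** Let $N=b(1)M/(zb)$, so that $N(1)=1$. There is a linear bijection $c\mapsto p$ onto the polynomials of degree less than $m$, depending only on the plant, such that
$$cS=\phi_p:=\frac{p(1)-zpN}{1-z},\qquad cf=p(1).$$
If $M$ is achievable, then $\mathcal Q\succ0$, $\phi_p(0)=cf$, and, for all rows $c,\tilde c$,
$$T(cS)=c\mathcal A_*S+(c\mathcal B)\rho,\qquad\langle T(cS),\tilde cS\rangle_H=c\mathcal A_*\mathcal Q\tilde c^*.\tag{4}$$

*Proof.* The entries $z^jM$, $z^jU$ and $S_m$ equal $\phi_p$ when $b(1)p$ is, respectively,
$$-(1-z)z^jb,\qquad-(1-z)z^{j-1}a,\qquad zb.$$
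These $m$ polynomials have degree less than $m$. The last has $p(1)=1$, and the others vanish at $z=1$. A linear relation among them therefore reduces to $r_1b+r_2a=0$, with $\deg r_1\le n-1$ and $\deg r_2\le n-2$. Assumption 1 forces $r_1=r_2=0$.

If $M$ is achievable, $N$ and $S$ are stable. Then $\phi_p=0$ implies $p(1)=\phi_p(0)=0$, and hence $p=0$. Thus $\mathcal Q\succ0$. Equation (4) follows from (3) and the orthogonality of $\rho$. ∎

Thus the VRFT closed loop is a compression of $T$, and the LMI tests the numerical radius of that compression. To estimate it, define
$$\Omega_\zeta(\phi)=2\|\phi\|_H^2-2\,\mathrm{Re}\,\zeta\langle T\phi,\phi\rangle_H,\qquad H_\zeta(z)=\frac{H(z)-H(\zeta)}{z-\zeta}.$$

**Lemma 3.** Let $\phi$ be stable and $\varepsilon=T\phi-\bar\zeta\phi$. Then
$$\Omega_\zeta(\phi)=-2\,\mathrm{Re}\,\zeta\langle\varepsilon,\phi\rangle_H=\|H\varepsilon\|^2+2\,\mathrm{Re}\langle H\varepsilon,\phi(0)H_\zeta\rangle+|\phi(0)H(\zeta)|^2.\tag{5}$$
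Moreover, $\varepsilon\ne0$ if $\phi\ne0$.

*Proof.* The first equality is immediate. By definition, $(1-\bar\zeta z)\phi=z\varepsilon+\phi(0)$. If $\varepsilon=0$, evaluation at $\zeta$ gives $\phi(0)=0$, so $\phi=0$.

Now set $\xi=H\phi+\zeta\phi(0)H_\zeta$. Then $(1-\bar\zeta z)\xi=zH\varepsilon+\phi(0)H(\zeta)$, that is,
$$\xi=\phi(0)H(\zeta)+z(H\varepsilon+\bar\zeta\xi).$$
The two terms are orthogonal. Taking squared norms and cancelling $\|\xi\|^2$ gives
$$0=|\phi(0)H(\zeta)|^2+\|H\varepsilon\|^2+2\,\mathrm{Re}\langle H\varepsilon,\bar\zeta\xi\rangle.$$
Substituting the definition of $\xi$ yields (5). ∎

## IV. VRFT with the original filter: infeasibility

### A. The result

The filter recommended in [2] is $F=M^2W/Z$, where $W$ is a weight chosen by the user.

**Theorem 1.** Let $F=M^2W/Z$. Assume that $M/z$ has no zeros in $|z|<1$, that $W$ is stable, and that $|MW|$ is not constant on the unit circle. There is $n_0$, depending only on $M$ and $W$, with the following property. For every plant of order $n\ge n_0$, almost surely for all large $N_d$, inequality (2) with $G=\gamma\mathcal Q_{N_d}$ fails for every $\theta$, $J$, $X$ and $\gamma>0$.

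If $W=1$ and $M=(1-\alpha)z/(1-\alpha z)$, with $\alpha<1$ close enough to one, one can take $n_0=10$. □

Thus shrinking the uncertainty set, even to a point, does not restore feasibility. The theorem does not affect the relaxed algorithm simulated in [2]. It shows that, with this filter, the relaxation cannot in general be removed.

### B. Proof of Theorem 1

Here $H=(1-z)V$, where $V$ is a shaping factor with $|V|$ proportional to $|MW|$. Since $V$ is not constant, $\|V\|>1$.

Let $r$ be a real polynomial with $r(1)=1$, and let $n>\deg r$. Consider the stable function
$$\phi=\frac{1-zrM}{1-z}=S_m+zM\,\frac{1-r}{1-z}.$$
It equals $cS$ for a real $c$ supported on the entries $2,\dots,n$ and $m$. Hence $c\mathcal B_\theta=0$ and $c\mathcal A_\theta=c\mathcal A$ for every $\theta$. By (3), $c\mathcal AS=T\phi$, whether or not $M$ is achievable.

Testing (2) on $[c\ \ -c]$ requires
$$2c(\mathcal Q_{N_d}-\mathcal A\mathcal Q_{N_d})c^T>0.$$
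This number does not depend on $\theta,J,X,\gamma$, and it converges almost surely to $\Omega_1(\phi)$. It suffices to find $r$ with $\Omega_1(\phi)<0$.

For $\zeta=1$ we have $\varepsilon=-rM$, $H(1)=0$ and $H_1=-V$. By (5),
$$\Omega_1(\phi)=\|HrM\|^2+2\langle HrM,V\rangle=\|V+HrM\|^2-\|V\|^2.$$
Write $r=1+(1-z)\psi$ and apply (D) to $(1-z)HM/z$. The infimum of $\|V+HrM\|^2$ over real polynomials $\psi$ is $V(0)^2=1<\|V\|^2$. So a suitable $r$ exists, and $n_0=1+\deg r$ works.

In the first-order case, $V=1/(1-\alpha z)$. Choose
$$r_0=-\tfrac14(1+z+\dots+z^8),\qquad r=\tfrac{13}4+\frac{1-\alpha z}{1-\alpha}\,r_0.$$
Then $r(1)=1$, $\deg r=9$, and $rM=z\xi$ with $\xi=\frac{13}4(1-\alpha)V+r_0$. Since $\langle\psi,V\rangle=\psi(\alpha)$ for stable $\psi$,
$$\Omega_1(\phi)=\|H\xi\|^2+\frac{2\alpha}{1+\alpha}\,\xi(\alpha).$$
As $\alpha\to1$, $H\to1$ boundedly almost everywhere and $\|(1-\alpha)V\|\to0$. Hence $\|H\xi\|^2\to\|r_0\|^2=\frac9{16}$, while $\xi(\alpha)\to\frac{13}8-\frac94=-\frac58$. The limit of $\Omega_1(\phi)$ is $-\frac1{16}$. ∎

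## V. VRFT with stability guarantees: achievable reference models

### A. Filter design

Set $\tilde H_0=H_1$ and, for $0<\omega\le\pi$,
$$\tilde H_\omega(z)=\sum_{j\ge0}\Big(\sum_{l\ge1}h_{j+l}\sin\big((l-\tfrac12)\omega\big)\Big)z^j.$$
The *stability index* and the *certification index* are
$$\sigma=\sup_{0\le\omega\le\pi}\frac{\|\tilde H_\omega\|}{|H(e^{\mathrm i\omega})|},\qquad\kappa=\sup_{|\zeta|=1}\frac{\|H_\zeta\|}{|H(\zeta)|}.$$
A ratio with zero denominator is read as $+\infty$. The quantity $\|H_\zeta\|^2$ is the local Dirichlet integral of $H$ [17]. We show below that $\sigma\le\kappa$.

**Theorem 2.** Fix a shaping factor $H$ and use the filter (1).

(a) If $\sigma<1$, then $\mathcal A_*$ is Schur stable for every plant and every achievable $M$.

(b) If $\sigma>1$, then for every plant there is an achievable polynomial $M$ for which $\mathcal A_*$ has an eigenvalue of modulus greater than one.

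(c) If $\kappa<1$, then $J_*$ is certified for every plant and every achievable $M$.

(d) If $\kappa>1$, then for every plant whose order exceeds a bound depending only on $H$, there is an achievable $M$ for which $\mathcal A_*$ is nilpotent but $J_*$ is not certified. □

**Theorem 3.** Let $\kappa<1$ and let $M$ be achievable. Then
$$\Big\|\frac{1-M_*}{1-z}\Big\|_H^2\le\frac{1+\kappa}{1-\kappa}\Big\|\frac{1-M}{1-z}\Big\|_H^2,\qquad\Big\|\frac{M_*}P\Big\|_H^2\le\frac{1+\kappa}{1-\kappa}\Big\|\frac MP\Big\|_H^2.\tag{6}$$
If $H=1$, the unit step responses $y_*$ of $M_*$ and $y_M$ of $M$ also satisfy
$$\sum_{k\ge0}(1-y_*(k))^2+\sup_{k\ge0}\,(y_*(k)-y_M(k))^2\le\sum_{k\ge0}(1-y_M(k))^2.\tag{7}$$
□

We note three consequences.

First, $H=1$ gives $\sigma=\kappa=0$ and the filter
$$F=\frac{M}{(1-z)Z}.\tag{8}$$
With it, the VRFT controller tracks a step with no more squared error than the ideal controller, and with no more energy in the input increments. This holds however high the order of the ideal controller is.

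Second, $H(1)=0$ gives $\sigma=\infty$. The pole of the filter at $z=1$ is therefore necessary for the guarantee in (a).

Third, $Z$ need not be known exactly. Using in (8) a fixed estimate $\hat Z$, stable with stable inverse, amounts to taking $H$ proportional to $Z/\hat Z$. Since $\|H_\zeta\|\le\sum\sqrt l\,|h_l|$ and $|H(\zeta)|\ge1-\sum|h_l|$, the condition $\sum_{l\ge1}(1+\sqrt l)|h_l|<1$ ensures $\kappa<1$.

### B. Proof of Theorem 2

*Part (c).* For $c\ne0$, let $\varepsilon=c(\mathcal AS+\mathcal BU)-\bar\zeta cS$. By (3), this equals $T(cS)-\bar\zeta cS$. The cross term in (5) has modulus at most $2\kappa\|\varepsilon\|_H|cf||H(\zeta)|$. Hence
$$-2\,\mathrm{Re}\,\zeta\langle\varepsilon,cS\rangle_H\ge(1-\kappa)\big(\|\varepsilon\|_H^2+|cf|^2|H(\zeta)|^2\big)>0.\tag{9}$$
The left side equals $2c\mathcal Qc^*-2\,\mathrm{Re}\,(\zeta c\mathcal A_*\mathcal Qc^*)$. Since $\zeta$ is arbitrary, $\nu(\mathcal A_*,\mathcal Q)<1$, and Lemma 1 applies.

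*Part (d).* Take $M=M_0:=zb/b(1)$, so that $N=1$. By Lemma 2, the entries of $S$ are a basis of the polynomials of degree less than $m$. Their span contains $U=a/b(1)$, so $\rho=0$ and $TS=\mathcal A_*S$. Since $T^mS=0$, the matrix $\mathcal A_*$ is nilpotent. This holds for every $H$.

If $\kappa>1$, choose $\zeta$ with $\|H_\zeta\|>|H(\zeta)|$. For $\phi=1+z\psi$ we have $\varepsilon=(1-\bar\zeta z)\psi-\bar\zeta$, and (5) reads
$$\Omega_\zeta(\phi)=\|H\varepsilon+H_\zeta\|^2+|H(\zeta)|^2-\|H_\zeta\|^2.$$
By (D) applied to $(1-\bar\zeta z)H$, some polynomial $\psi$ makes this negative. Once $m>\deg\phi$, we have $\phi=cS$ for some $c$. Then $\nu(\mathcal A_*,\mathcal Q)>1$, and Lemma 1 applies.

*A real form of (5).* Let $\zeta=e^{\mathrm i\omega}$ with $0\le\omega\le\pi$. Put $\tau_0=1$, and $\tau_\omega=-\mathrm ie^{\mathrm i\omega/2}$ for $\omega>0$. The $j$-th coefficient of $H_\zeta$ is $\sum_{l\ge1}h_{j+l}\zeta^{l-1}$. Hence $\tilde H_\omega$ is the coefficientwise real part of $\tau_\omega H_\zeta$, which shows that $\sigma\le\kappa$.

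If $\varepsilon$ is real and $\phi(0)=t\tau_\omega$ with $t$ real, then (5) becomes
$$\Omega_\zeta(\phi)=\|H\varepsilon+t\tilde H_\omega\|^2+t^2\big(|H(\zeta)|^2-\|\tilde H_\omega\|^2\big).\tag{10}$$
For $\omega>0$ we have $(1-\bar\zeta)\tau_\omega=2\sin(\omega/2)$. The condition on $\phi(0)$ then means that $(1-\bar\zeta)\phi(0)$ is real.

*Part (a).* We first exclude eigenvalues on the unit circle. Suppose that $c\mathcal A_*=\bar\zeta c$ with $c\ne0$. By conjugation, we may assume $0\le\omega\le\pi$. For $\phi=cS$, equation (4) gives $\varepsilon=(c\mathcal B)\rho$, which is orthogonal to $\phi$. Thus $\Omega_\zeta(\phi)=0$. By Lemma 3, $\varepsilon\ne0$, so $c\mathcal B\ne0$.

If $\omega=0$, take $c$ real. Otherwise, scale $c$ so that $c\mathcal B=1$. Then $\varepsilon=\rho$ is real, and multiplying the eigenvector equation by $f$ gives
$$(1-\bar\zeta)\phi(0)=-J_*f\in\mathbb R.$$
In both cases (10) applies. Since $\sigma<1$, it forces $t=0$ and then $\varepsilon=0$, a contradiction.

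Now consider the achievable models $(1-\mu)M_0+\mu M$ for $0\le\mu\le1$, with $H$ fixed. By Lemma 2, $\mathcal Q\succ0$ along this segment, so $\mathcal A_*$ is continuous in $\mu$. It is nilpotent at $\mu=0$ and never has an eigenvalue on the circle. Hence it is Schur stable at $\mu=1$.

*Part (b), first step: a function with $\Omega_\zeta<0$.* There is $\omega\in[0,\pi]$ with $\|\tilde H_\omega\|>|H(\zeta)|$. This is true also when $H(\zeta)=0$, because then $\tilde H_\omega(0)$ equals $\sin(\omega/2)$ for $\omega>0$ and $-1$ for $\omega=0$. By continuity, we may assume $\omega<\pi$.

Choose distinct points $z_1=\zeta,z_2,\dots,z_m$ on the circle, forming a set closed under conjugation, with $z_k\ne1$ for $k\ge2$. If $\omega>0$, take $n$ nonreal pairs. If $\omega=0$, take $1$, $-1$ and $n-1$ nonreal pairs. Set
$$p=\prod_{k\ge2}(1-\bar z_kz),\qquad\chi=(1-\bar\zeta z)p.$$
The polynomial $\chi$ is real, and $p(1)$ is a nonzero real multiple of $\tau_\omega$.

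Let $N_0=1+(1-z)\psi_0$, with $\psi_0$ a real polynomial. A superscript $0$ marks quantities built from $N_0$. For $\phi=\phi_p^0$, we have $\phi(0)=p(1)$ and
$$\varepsilon=\frac{\chi(1)-\chi N_0}{1-z}=\frac{\chi(1)-\chi}{1-z}-\chi\psi_0,$$
which is real. By (D) applied to $\chi H$, the first term of (10) can be made arbitrarily small. Fix $\psi_0$ so that $\Omega_\zeta(\phi_p^0)<0$.

*Part (b), second step: an unstable eigenvalue.* For a real polynomial $\psi$ and an integer $\ell\ge0$, take
$$N=N_0+(1-z)z^\ell\psi,\qquad M=zbN/b(1).$$
This $M$ is an achievable polynomial reference model. Let $p_1,\dots,p_m$ be the Lagrange polynomials of the nodes $z_k$, so that $p_1$ is a nonzero multiple of $p$. Define
$$\Gamma_{jk}=\langle\phi_{p_j},\phi_{p_k}\rangle_H,\qquad\Lambda_{jk}=\langle T\phi_{p_j},\phi_{p_k}\rangle_H.$$
By (4), $\Lambda\Gamma^{-1}$ is similar to $\mathcal A_*$. Since $\phi_{p_j}=\phi_{p_j}^0-z^{\ell+1}p_j\psi$, the Riemann–Lebesgue lemma gives, as $\ell\to\infty$,
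$$\Gamma_{jk}\to\Gamma^0_{jk}+\langle p_j\psi,p_k\psi\rangle_H,\qquad\Lambda_{jk}\to\Lambda^0_{jk}+\langle p_j\psi,zp_k\psi\rangle_H.$$

Fix $\beta>0$. The measure $\beta\sum_k\delta_{z_k}$ is the weak limit of its Fejér means, which are even nonnegative trigonometric polynomials. By the Fejér–Riesz theorem, each of them is the squared modulus of a real polynomial. By (D), each is then an $L^1$ limit of functions $|\psi H|^2$. Consequently, $(\Gamma,\Lambda)$ can be brought arbitrarily close to
$$(\Gamma^0+\beta I,\ \Lambda^0+\beta D),\qquad D=\mathrm{diag}(\bar z_1,\dots,\bar z_m).$$
For large $\beta$,
$$(\Lambda^0+\beta D)(\Gamma^0+\beta I)^{-1}=D+\beta^{-1}(\Lambda^0-D\Gamma^0)+O(\beta^{-2}).$$
The eigenvalues of $D$ are simple. This matrix therefore has an eigenvalue $\lambda=\bar\zeta+\beta^{-1}(\Lambda^0_{11}-\bar\zeta\Gamma^0_{11})+O(\beta^{-2})$, and
$$|\lambda|^2=1-\beta^{-1}\Omega_\zeta(\phi^0_{p_1})+O(\beta^{-2})>1$$
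for $\beta$ large. Fix such a $\beta$, then choose $\psi$, and finally $\ell$. Continuity of eigenvalues gives the claim. ∎

### C. Proof of Theorem 3

Differencing the control law gives
$$(1-z)u=J\begin{bmatrix}(1-z)x\\ \bar y-zy\end{bmatrix}.$$
In the noise-free closed loop, the transfer function from $(1-z)\bar y$ to the vector on the right is therefore $S_*=(I-z\mathcal A_*)^{-1}f$. Its first entry is $M_*$, its last entry is $(1-zM_*)/(1-z)$, and $J_*S_*=M_*/P$.

Fix a real row $c_0$ and apply (9) to $c=c_0(I-\zeta\mathcal A_*)^{-1}$. Then
$$cf=c_0S_*(\zeta),\qquad-\zeta\varepsilon=c_0S-\zeta(c\mathcal B)\rho.$$
By the orthogonality of $\rho$, the left side of (9) is $2\,\mathrm{Re}\,(c_0\mathcal Qc^*)$, and
$$\|\varepsilon\|_H^2=\|c_0S\|_H^2+|c\mathcal B|^2\|\rho\|_H^2.$$
Since $\mathcal A_*$ is Schur stable, the mean of $c$ over the circle is $c_0$. Averaging (9) over $\zeta$ gives
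$$\|c_0S_*\|_H^2+\|\rho\|_H^2\,\|c_0(I-z\mathcal A_*)^{-1}\mathcal B\|^2\le\frac{1+\kappa}{1-\kappa}\,\|c_0S\|_H^2.\tag{11}$$

For $c_0=[-1\ 0\ \cdots\ 0\ 1]$ we have $c_0S=(1-M)/(1-z)$ and $c_0S_*=(1-M_*)/(1-z)$. This proves the first bound in (6). The second follows from $c_0=J_*$, because $\|J_*S\|_H\le\|U\|_H$.

Finally, let $H=1$ and return to the first choice of $c_0$. By (3),
$$c_0(S-S_*)=z\,c_0(I-z\mathcal A_*)^{-1}\mathcal B\,\rho.$$
The Taylor coefficients of this function are $y_*(k)-y_M(k)$. By the Cauchy–Schwarz inequality, the square of each is at most the second term in (11). This proves (7). ∎

## VI. VRFT with stability guarantees: arbitrary reference models

### A. Controller design

For a non-minimum phase plant, writing down an achievable model requires knowledge of the zeros. A delay can replace this knowledge.

**Theorem 4.** Let $\kappa<\kappa'<1$. For every plant and every reference model $M$, there is $\ell_0$ such that the following holds for all $\ell\ge\ell_0$. With reference model $z^\ell M$, the matrix $\mathcal Q$ is positive definite, and $J_*$ is certified and hence stabilizing. Moreover, (6) holds with $z^\ell M$ and $\kappa'$ in place of $M$ and $\kappa$. □

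The controller order remains the same for every $\ell$. The required delay depends on the plant, and the tracking bound in (6) grows with it.

Both examples of [2] fall in this non-achievable case. The first is minimum phase in continuous time, but its sampled numerator $0.0367q^2+0.1038q+0.0179$ vanishes at $q\approx-2.64$.

The certificate extends to finite data and to small uncertainty sets. Let
$$\Psi=[M\ \cdots\ z^{n-1}M\ \ U\ \cdots\ z^{n-1}U]^T,$$
computed with the reference model actually used.

**Corollary 1.** In the situation of Theorem 2(c) or Theorem 4, let $\mathcal K$ be a compact subset of the following neighborhood of $\theta^o$:
$$\Big\{\theta:\ (\mathcal Q^{-1})_{11}\,\|(\theta-\theta^o)^T\Psi\|_H^2<\big(1-\nu(\mathcal A_*,\mathcal Q)\big)^2\Big\}.$$
Almost surely for all large $N_d$, the unconstrained gain $\mathcal R_{N_d}^T\mathcal Q_{N_d}^{-1}$ solves the unrelaxed program for every uncertainty polytope with vertices in $\mathcal K$. □

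### B. The algorithm

**Algorithm 1. VRFT with a stabilizing prefilter**

1. Collect two records with the same input and estimate $Z$.
2. Choose $M$. If it may not be achievable, replace it with $z^\ell M$.
3. Form $\mathcal Q_{N_d}$ and $\mathcal R_{N_d}$ with the filter (8).
4. Compute $J=\mathcal R_{N_d}^T\mathcal Q_{N_d}^{-1}$ and recover $K$ and $g$.
5. If a certificate for a given uncertainty set is wanted, check (2) at its vertices with this $J$ and $G=\mathcal Q_{N_d}$.

The checks in step 5 are independent of one another. They may fail if the set is larger than Corollary 1 allows.

### C. Proof of Theorem 4

Let $N$ and $\phi_p$ refer to the undelayed model. They are rational and have no poles on the circle. Normalize $\|p\|=1$. The $k$-th Fourier coefficient of $\phi_p$ is then $O(\delta^{|k|})$ for some $\delta<1$. All bounds below are uniform in $p$ and $\zeta$.

For the delayed model, Lemma 2 gives
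$$\phi:=cS=p(1)(1+z+\dots+z^{\ell-1})+z^\ell\phi_p.$$
Let $\phi_+$ be the stable function obtained by deleting the Fourier coefficients of negative index. Then
$$\|\phi\|=O(\sqrt\ell),\qquad\|\phi-\phi_+\|=O(\delta^\ell),\qquad\phi_+(0)-p(1)=O(\delta^\ell).$$
Define $\varepsilon$ as in (9). By (3), $\varepsilon=(\phi-p(1))/z-\bar\zeta\phi$, which differs from $T\phi_+-\bar\zeta\phi_+$ by $O(\delta^\ell)$ in norm. Applying Lemma 3 to $\phi_+$, and bounding the cross term as before, gives
$$-2\,\mathrm{Re}\,\zeta\langle\varepsilon,\phi\rangle_H\ge(1-\kappa)\big(\|\varepsilon\|_H^2+|p(1)H(\zeta)|^2\big)-O(\sqrt\ell\,\delta^\ell).\tag{12}$$

Next, direct substitution gives
$$(1-z)\varepsilon=(1-\bar\zeta)p(1)-z^\ell(1-\bar\zeta z)pN.$$
Hence
$$2\|\varepsilon\|+2|p(1)|\ge\|(1-\bar\zeta z)pN\|.$$
The right side does not depend on $\ell$, and it has a positive minimum over the compact set of pairs $(\zeta,p)$. Also, $H$ has no zeros on the circle, since $\kappa<\infty$. The sum in parentheses in (12) is therefore bounded below by a positive constant independent of $\ell$.

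For large $\ell$, the error term can thus be absorbed, and (9) holds for all $c\ne0$ and all $\zeta$, with $\kappa'$ in place of $\kappa$. In particular, $cS\ne0$, so $\mathcal Q\succ0$. Certification and (6) were deduced in Section V from (3), (9) and the orthogonality of $\rho$ alone, so both follow. ∎

### D. Proof of Corollary 1

Only the first row of $[\mathcal A_\theta\ \mathcal B_\theta]$ depends on $\theta$. With $c_1$ the first entry of $c$, the orthogonality of $\rho$ gives
$$c(\mathcal A_\theta+\mathcal B_\theta J_*-\mathcal A_*)\mathcal Qc^*=c_1\langle(\theta-\theta^o)^T\Psi,cS\rangle_H.$$
Since $|c_1|^2\le(\mathcal Q^{-1})_{11}\,c\mathcal Qc^*$, we obtain $\nu(\mathcal A_\theta+\mathcal B_\theta J_*,\mathcal Q)<1$ on $\mathcal K$. By continuity and compactness, this persists for all large $N_d$ when $J_*$ and $\mathcal Q$ are replaced by their sample versions. By Lemma 1, the unconstrained minimizer is feasible, and so it is optimal. ∎

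## VII. Examples

### A. Example 1: the filter decides stability

Take any plant with $n=1$ and the achievable model $M=zN$, where $N=(z-\alpha)/(1-\alpha z)$ and $0<\alpha<1$. The closed-loop polynomial is
$$\chi=(1-z)(a-Kbz)+gbz=1+\chi_1z+\chi_2z^2,$$
with $\chi_1,\chi_2$ free. Since $b(1-z)(U-JS)=\chi N-\chi(1)$, VRFT minimizes $\|(\chi(1)-\chi N)/(1-z)\|_H^2$.

The filter of [2] with $W=1$ gives $H=1-z$, because $|N|=1$ on the circle. The cost is
$$\chi(1)^2+2\alpha\chi(1)+1+\chi_1^2+\chi_2^2.$$
Its minimizer is $\chi_1=\chi_2=-(1+\alpha)/3$, for which $\chi(1)=(1-2\alpha)/3$. For $\alpha>1/2$, $\chi$ has a zero in $(0,1)$ and the loop is unstable.

With the filter (8), we use the orthogonal decomposition
$$\frac{\chi(1)-\chi N}{1-z}=\chi(1)\frac{1+\alpha}{1-\alpha z}+N\cdot(\chi_1+\chi_2+\chi_2z).$$
The cost is $\frac{1+\alpha}{1-\alpha}\chi(1)^2+(\chi_1+\chi_2)^2+\chi_2^2$. Its minimizer places the poles at $0$ and $(1+\alpha)/2$.

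For $\alpha=0.8$, changing the filter thus moves the spectral radius from about $1.13$ to $0.90$.

### B. Example 2: the two indices

For $H=1/(1-\alpha z)$, we have $H_\zeta=\alpha H(\zeta)H$. Hence $\sigma=\kappa=|\alpha|/\sqrt{1-\alpha^2}$, and both thresholds occur at $|\alpha|=1/\sqrt2$.

The thresholds differ for $H=1+hz^2$. With $h=0.45$, we find $\kappa=\sqrt2h/(1-h)\approx1.16$. On the other hand, for $\omega>0$,
$$|H(e^{\mathrm i\omega})|^2-\|\tilde H_\omega\|^2=1+(2h+h^2\cos\omega)\cos2\omega.$$
This is at least one when $\cos2\omega\ge0$. Otherwise, with $t=|\cos\omega|$, it is at least
$$1-(1-2t^2)(2h+h^2t)\ge1-2h-h^3/16>0.09.$$
At $\omega=0$, the ratio defining $\sigma$ is $\sqrt2h/(1+h)<1$. Hence $\sigma<1<\kappa$. This filter is stabilizing for every achievable model, yet the unrelaxed LMI rejects some of the controllers that it produces.

## VIII. Conclusions

For full-order controllers with integral action and long datasets, the prefilter alone can guarantee that VRFT is stabilizing. The reference model must be achievable or sufficiently delayed. The filter $M/((1-z)Z)$ also bounds the tracking error, and for small uncertainty sets it makes the stability constraint of [2] inactive.

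The borderline cases $\sigma=1$ and $\kappa=1$ are not decided here, and no explicit bounds are given on the required data length or delay. Reduced-order controllers, multivariable plants and the feedforward scheme of [2] remain to be studied.
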